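\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\open}{\mathsf{open}}
\newcommand{\absent}{\mathsf{absent}}
\newcommand{\varj}{\mathrm{var}_j}
\newcommand{\En}{\mathit{En}}
\newcommand{\Leadsto}{\mathrm{leadsto}}
\newcommand{\Dlf}{\mathrm{dlf}}

\begin{document}

\title[From Reachability to Variants]{From Reachability to Variants by One First-Order Formula:\\
Fair Liveness Proofs over $\omega$-Ordered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liveness rules for state-based methods such as Event-B are complete only if the variants they ask for can be written down. General constructions of variants rely on arithmetic coding, on fixed-point operators, or on refinements that store parts of a trace. We show that reachability and an order on the data are enough. Let the data domain be any structure with a definable order of type $\omega$. One first-order formula turns the reachability relation of a fairly terminating machine into a variant with values in a well-order. The same holds for every transitive summary of the machine that excludes fair infinite paths. Infinitely many weak fairness constraints are allowed. Strong fairness is covered when finite sets of constraints are data and reachability avoiding such a set is given.

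Over these domains a definable variant exists exactly when a definable summary of this kind exists, and definable history or finite prophecy refinements within the domain add nothing. Over word-automatic domains the variant can be computed from the summary as a lexicographic tuple of finite sets, with decidable proof obligations. In particular, every word-automatic well-founded partial order has an automatic well-ordered extension. The order of type $\omega$ cannot be omitted: the theorem fails for finite sets of nodes of the binary tree.
\end{abstract}

\maketitle

\section*{Introduction}

In Event-B \cite{abrial} and related methods a liveness condition is proved by a \emph{variant}, a term whose values lie in a well-founded set and decrease along the relevant steps. Hoang and Abrial \cite{hoang} gave such rules for existence, progress and persistence. Under fairness assumptions the variant is accompanied by a \emph{helpful} event, whose occurrence forces a decrease \cite{lps,gfmr}. It has long been known that suitable variants exist as set-theoretic functions. A proof, however, needs a variant in the language in which the proof obligations are stated.

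Schewe, Ferrarotti, Rivi\`ere, Singh, Dupont and A\"{\i}t Ameur \cite{trebl}, continuing \cite{foiks}, put this question at the centre of their temporal Event-B logic TREBL. They extend the logic of Event-B by a predicate for the effect of finitely many steps. Their completeness statement concerns machines that are ``sufficiently refined'', meaning that all required variants are definable. To obtain variants they add state variables holding lists of states or sets of visited values. For existence conditions the refined machine runs ahead on a copy of the state, and the argument that it preserves the traces uses the condition that is to be proved. It remains to be understood which machines have definable variants, and what refinement contributes to this.

\paragraph{\textbf{Rationale and Scope.}}
The classical completeness proofs use assertion languages with fixed points \cite{aptplotkin,srg,mannapnueli}, or code finite paths by numbers. Neither device is available in the decidable languages in which proof obligations are discharged automatically, such as linear arithmetic or weak monadic second-order logic. What these languages often can express is the reachability relation, or a transitive over-approximation of it. Such relations underlie the transition invariants of Podelski and Rybalchenko \cite{pr} and several decision procedures for liveness \cite{tolibkin,bglz}. Those methods argue by Ramsey's theorem and do not return a variant of the kind Event-B accepts.

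We therefore ask whether a definable multi-step relation always yields a definable variant with values in a well-order. The linearity of the order is the difficulty. The strict reachability relation of a terminating machine is itself well-founded, but its rank function is defined by transfinite recursion, and the Kleene--Brouwer order compares paths of unbounded length.

We treat countable data, and conditions that are to hold in all fair traces. The one-trace operators and the nested formulae of TREBL are outside our scope. No result of \cite{trebl} is used.

\paragraph{\textbf{Contribution of this Article.}}
Call a structure \emph{enumerated} if it has a definable order of type $\omega$. Our main result, Theorem~\ref{thm-main}, answers the question positively for every enumerated structure, by a formula that depends only on the arities of states and parameters. It needs no addition, pairing, quantifier elimination or decidability. It also supplies the helpful event, for a possibly infinite family of weak fairness constraints.

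The idea is to record, for every ancestor $u$ of a state and every constraint $p$, the least intermediate state by which $p$ can have been served since $u$. The record is cut at the first pair $(u,p)$ for which there is no such state. This $p$ is the helpful constraint, and records are compared lexicographically. An infinite descent of records would converge to a table from which a fair path can be read off.

The theorem has the following consequences over enumerated domains.

\begin{enumerate}
\item One formula extends every well-founded partial order to a well-order (Corollary~\ref{cor-order}). For word-automatic orders Delhomm\'e \cite{delhomme} and Khoussainov and Minnes \cite{km} bounded the height below $\omega^\omega$. We obtain an automatic well-order that witnesses the bound.

\item Strong fairness has definable variants too, provided that finite sets of constraints are data and reachability avoiding such a set is definable (Theorem~\ref{thm-strong}).

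\item The rules for progress, existence, reachability and persistence under weak fairness are complete without any new state variable. The assertions are first-order in at most two reachability relations (Theorem~\ref{thm-complete}).

\item A definable variant exists if and only if some definable summary excludes fair infinite paths. Definable history and finite prophecy refinements within the same domain do not change this (Theorem~\ref{thm-equiv}).

\item Over word-automatic domains a variant can be computed from such a summary. It is a lexicographic tuple of finite sets, or of their cardinalities, and the proof obligations for the sets are decidable (Theorem~\ref{thm-automatic}).
\end{enumerate}

Proposition~\ref{prop-tree} shows that the theorem fails in a decidable domain that is not enumerated.

\paragraph{\textbf{Organisation of the Article.}}
Section~\ref{sec-logic} introduces domains, fair machines and summaries. Section~\ref{sec-rules} gives the derivation rules and their soundness. Section~\ref{sec-variant} constructs the variant, and Section~\ref{sec-complete} derives the completeness results and their limits. Section~\ref{sec-discussion} discusses related work and open questions.

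\section{Machines, Fairness and Summaries}\label{sec-logic}

\subsection{Enumerated Domains}

A \emph{domain} is a first-order structure $\mathcal D$. ``Definable'' always means first-order definable in $\mathcal D$, and ``valid'' means true in $\mathcal D$. The domain is \emph{enumerated} if it has a definable linear order $<$ of type $\omega$. We then order tuples of a fixed length first by their largest entry and then lexicographically, and again write $<$. Every set of tuples has order type at most $\omega$, and least elements are expressible in first-order logic. Every expansion of an enumerated domain is enumerated.

The following domains are enumerated:
\begin{itemize}
\item the integers with addition and their usual order, enumerated as $0,1,-1,2,\dots$;
\item the finite subsets of $\mathbb N$ with inclusion and the successor relation on singletons, ordered by the largest element of the symmetric difference;
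\item the words over a finite non-empty alphabet with all relations recognised by synchronous finite automata, ordered by length and then lexicographically.
\end{itemize}
These three are also \emph{automatic}: their elements can be coded by a regular set of finite words so that all basic relations are recognised by synchronous automata. In this article ``automatic'' always refers to words. We use three facts about such structures, and only in Section~\ref{sec-complete}.
\begin{enumerate}
\item[(A1)] Definable relations are effectively automatic, and the first-order theory is decidable \cite{kn}.
\item[(A2)] Every automatic well-order has order type below $\omega^\omega$ \cite{delhomme}.
\item[(A3)] It is decidable whether an automatic linear order is a well-order \cite{krs}.
\end{enumerate}

\subsection{Machines and Fair Traces}

An Event-B machine $M$ over $\mathcal D$ has a definable set $X$ of states, which are tuples of values, and a definable set $I \subseteq X$ of initial states. Its step relation $N(x,y)$ says that for some event and some parameter values the guard holds in $x$ and the before-after predicate holds for $(x,y)$. A \emph{path} is a finite or infinite sequence of states joined by steps. A \emph{trace} is a path that starts in $I$ and is infinite or ends in a state without successor. We write $N^*$ for the reflexive transitive closure of $N$. In the extended logic of \cite{trebl} this relation is what the multi-step update predicate describes.

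\begin{defi}
A \emph{fair graph} $G = (X,N,(J_p)_{p\in\Pi})$ consists of a set $X$ of tuples, a relation $N$ on $X$, a non-empty set $\Pi$ of tuples called \emph{constraints}, and relations $J_p \subseteq N$. A \emph{just path} is an infinite path that has infinitely many $J_p$-steps for every $p \in \Pi$. The fair graph is \emph{definable} if $X$, $N$, $\Pi$ and the ternary relation $J_p(x,y)$ are.
\end{defi}

Weak fairness of an event $e$ with parameter value $\bar a$ is the constraint whose relation consists of the steps that fire $e(\bar a)$ and the steps from states in which $e(\bar a)$ is disabled. Parameterised events thus give infinitely many constraints. The absence of fairness is the case $\Pi = \{*\}$ with $J_* = N$, in which every infinite path is just.

From now on a machine comes with a definable family of constraints, and we regard it as a fair graph. A trace is \emph{just} if it is finite or a just path. For a set of states $\chi$ we write $M|\chi$ for the fair graph induced on $\chi$. For state formulae $\varphi$ and $\psi$ we consider four conditions, each required of all just traces.
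\begin{description}
\item[Progress] $\square(\varphi\to\lozenge\psi)$. At or after every $\varphi$-state there is a $\psi$-state.
\item[Existence] $\square\lozenge\psi$. This is progress with $\varphi = \mathbf{true}$.
\item[Reachability] $\lozenge\psi$. Some state of the trace satisfies $\psi$.
\item[Persistence] $\lozenge\square\psi$. From some state of the trace on, all states satisfy $\psi$.
\end{description}

\subsection{Summaries}

We write $R;R'$ for the composition ``first $R$, then $R'$''.

\begin{defi}\label{def-summary}
A \emph{summary} of $G=(X,N,(J_p)_{p\in\Pi})$ is a fair graph $(X,T,(T_p)_{p\in\Pi})$ such that $T$ is reflexive and transitive and, for all $p \in \Pi$,
\[
N \subseteq T, \qquad J_p \subseteq T_p, \qquad T;T_p \subseteq T_p, \qquad T_p;T \subseteq T_p .
\]
The summary is \emph{live} if it has no just path.
\end{defi}

Read $T(x,y)$ as ``$y$ may be reachable from $x$'', and $T_p(x,y)$ as ``$y$ may be reachable from $x$ with $p$ served on the way''. The \emph{exact summary} is given by $T = N^*$ and $T_p = N^*;J_p;N^*$. It is definable as soon as $G$ and $N^*$ are.

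\begin{lem}\label{lem-exact}
Over an enumerated domain the exact summary of $G$ is live iff $G$ has no just path.
\end{lem}

\begin{proof}
A just path of $G$ is a just path of every summary. Conversely, let $x_0,x_1,\dots$ be a just path of the exact summary. As $\Pi$ is countable and non-empty, some sequence $p_0,p_1,\dots$ lists every constraint infinitely often. Choose $i_0<i_1<\cdots$ with $T_{p_n}(x_{i_n},x_{i_n+1})$. Replace step $i_n$ by a path of $G$ containing a $J_{p_n}$-step, and every other step by any path of $G$ with the same ends. The result is a just path of $G$.
\end{proof}

\subsection{Examples}

\begin{exa}\label{exa-pr}
An inductive, disjunctively well-founded \emph{transition invariant} \cite{pr} is a relation $U$ with $N \subseteq U$ and $U;N \subseteq U$ that is contained in a finite union of well-founded relations. Put
\[
R(x,y) \;\equiv\; U(x,y) \wedge \forall z\,\big(U(z,x) \to U(z,y)\big).
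\]
Then $R$ is transitive and $N \subseteq R \subseteq U$. By Ramsey's theorem an infinite $R$-path would have a subsequence that is an infinite path of one of the well-founded relations. So $R$ has no infinite path. Hence $T_* = R$ and its reflexive closure $T$ form a live summary for $\Pi = \{*\}$, which is definable if $U$ is.
\end{exa}

\begin{exa}\label{exa-classes}
For two classes of machines the reachability relation of $M|\chi$ is effectively definable for every definable $\chi$.

A \emph{flat translation machine} has integer variables and a finite control graph in which every node lies on at most one simple cycle. Each edge has a guard in linear arithmetic and adds a constant vector. The iteration of a cycle with combined guard $\gamma$ and total effect $d$ is defined by
\[
\exists n \ge 0\, \big( y = x + n d \wedge \forall m\, (0 \le m < n \to \gamma(x + m d)) \big),
\]
where $n$ and $m$ are compared as integers. Reachability is a finite union of compositions of such relations and single edges; see \cite{finkelleroux}. Passing to $M|\chi$ only strengthens the guards.

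For a \emph{pushdown machine}, write a configuration from the bottom of the stack upwards, with the control state last. Reachability is then effectively automatic \cite{caucal,tolibkin}. For a regular set $\chi$, annotate each stack symbol with the state that a deterministic automaton for $\chi$ reaches below it. The annotation is an automatic function, and the annotated pushdown machine can test $\chi$ at the top of its stack.
\end{exa}

\section{Sound Derivation Rules}\label{sec-rules}

\subsection{Variant Terms and Formulae}

The following notion is the method of helpful directions \cite{lps,gfmr}. We name it after the pattern of the c-variants and d-variants of \cite{trebl}.

\begin{defi}
A \emph{j-variant} of a fair graph $G$ consists of a well-founded strict partial order $(W,\prec)$ and functions $t \colon X \to W$ and $h \colon X \to \Pi$ such that for all $x,y \in X$
\begin{align}
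N(x,y) &\;\to\; t(y) \prec t(x) \;\vee\; \big(t(y) = t(x) \wedge h(y) = h(x)\big), \tag{V1}\\
J_{h(x)}(x,y) &\;\to\; t(y) \prec t(x). \tag{V2}
\end{align}
We write $\varj(G,t,h)$ for the universal closure of (V1) and (V2). The j-variant is \emph{definable} if $W$, $\prec$, $t$ and $h$ are. It is \emph{ordinal} if $\prec$ is a well-order and $t(x) = t(y)$ implies $h(x) = h(y)$.
\end{defi}

Without fairness $h$ is constant and $t$ decreases in every step. If the only constraint consists of the steps from $\neg\psi$-states, then $t$ never increases and decreases in those steps, as a d-variant does.

\begin{lem}\label{lem-stable}
Let $(t,h)$ be a j-variant of $G$. On every infinite path $t$ and $h$ are eventually constant, and if $p$ is the final value of $h$, the path has only finitely many $J_p$-steps. In particular $G$ has no just path.
\end{lem}

\begin{proof}
By (V1) and well-foundedness $t$ changes only finitely often. After its last change $h$ is constant by (V1), and (V2) excludes $J_p$-steps.
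\end{proof}

\subsection{Rules for Progress and Persistence}

Let $\Leadsto(\alpha,\beta)$ say that every step from an $\alpha$-state ends in a $\beta$-state, and let $\Dlf(\alpha)$ say that every $\alpha$-state has a successor. In the following rules $\iota$ is an inductive invariant, so $I \to \iota$ and $\Leadsto(\iota,\iota)$ are further premises. As usual, the well-foundedness of the range of $t$ is a side condition.
\[
\mathrm{PR}_j:\quad
\frac{\iota\wedge\varphi\wedge\neg\psi \to \chi \qquad \Leadsto(\chi,\chi\vee\psi) \qquad \Dlf(\chi) \qquad \varj(M|\chi,t,h)}
{M \vdash \square(\varphi\to\lozenge\psi)}
\]
The rule $\mathrm{R}_j$ has the conclusion $\lozenge\psi$ and the same premises with $I$ in place of $\iota\wedge\varphi$. For persistence let $M^{\psi}$ be $M$ with one more constraint, whose relation consists of the steps from $\neg\psi$-states.
\[
\mathrm{P}_j:\quad
\frac{\Dlf(\iota\wedge\neg\psi) \qquad \varj(M^{\psi}|\iota,t,h)}
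{M \vdash \lozenge\square\psi}
\]

\begin{lem}\label{lem-sound}
The rules $\mathrm{PR}_j$, $\mathrm{R}_j$ and $\mathrm{P}_j$ are sound.
\end{lem}

\begin{proof}
Suppose that a just trace has a $\varphi$-state from which on $\psi$ never holds. By the first two premises of $\mathrm{PR}_j$ it stays in $\chi$ from that state on, and by the third it is infinite. Its tail is a just path of $M|\chi$, contradicting Lemma~\ref{lem-stable}. The argument for $\mathrm{R}_j$ is the same, starting at the initial state.

Under the premises of $\mathrm{P}_j$ a finite trace ends in a $\psi$-state. An infinite just trace with infinitely many $\neg\psi$-states would be a just path of $M^\psi|\iota$.
\end{proof}

\begin{exa}
A ticket machine has a counter $\mathit{next}$ and a finite set $\mathit{pend}$ of numbers below $\mathit{next}$. The event \textbf{take} inserts $\mathit{next}$ into $\mathit{pend}$ and increments $\mathit{next}$. The event \textbf{serve}$(p)$ is enabled if $p = \min(\mathit{pend})$ and removes $p$. Assume weak fairness of \textbf{serve}$(p)$ for each $p$. Then $\square(k \in \mathit{pend} \to \lozenge\, k \notin \mathit{pend})$ follows by $\mathrm{PR}_j$ with
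\[
\chi \equiv k \in \mathit{pend}, \qquad t = \{ n \in \mathit{pend} \mid n \le k \}, \qquad h = \min(\mathit{pend}),
\]
where finite sets are ordered by proper inclusion. Indeed, within $\chi$ the event \textbf{take} changes neither $t$ nor $h$, while \textbf{serve} decreases $t$.
\end{exa}

\section{The Definable Variant}\label{sec-variant}

Throughout this section the domain is enumerated. Fix a summary $(X,T,(T_p)_{p\in\Pi})$, and call $u$ an \emph{ancestor} of $x$ if $T(u,x)$ holds.

The set of ancestors grows along a path. It is therefore tempting to call $y$ smaller than $x$ if the least state that is an ancestor of exactly one of them is an ancestor of $y$. This order need not be well-founded.

\begin{exa}\label{exa-naive}
Take states $z_0<z_1<x_0<z_2<x_1<z_3<\cdots$, with a step from $z_j$ to $x_i$ for $j \le i$ and no other steps. No path has two steps. Yet $z_{i+1}$ is the least state that distinguishes the ancestors of $x_i$ from those of $x_{i+1}$, so $x_0,x_1,\dots$ is an infinite descent.
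\end{exa}

The remedy is to record for each ancestor also how one gets from it to the present state.

\subsection{The Record of a State}

Extend the well-order $(X,<)$ by two new elements $\open<\absent$ above all states. An \emph{index} is a pair $e=(u,p) \in X \times \Pi$. Indices are tuples, so each has only finitely many predecessors under $<$. For $x \in X$ define
\begin{align}
r(x) &= \min\{ z \mid T(z,x) \}, \label{eq-r}\\
a_x(u,p) &=
\begin{cases}
\min\{ z \mid T_p(u,z) \wedge T(z,x) \} & \text{if } T_p(u,x),\\
\open & \text{if } T(u,x) \wedge \neg T_p(u,x),\\
\absent & \text{if } \neg T(u,x).
\end{cases} \label{eq-a}
\end{align}
Both minima exist, because both sets contain $x$. An index $e$ is \emph{open for} $x$ if $a_x(e) = \open$.

\begin{lem}\label{lem-mono}
If $T(x,y)$, then $r(y) \le r(x)$ and $a_y(e) \le a_x(e)$ for every index $e$.
\end{lem}

\begin{proof}
Every ancestor of $x$ is an ancestor of $y$. This gives the claim for $r$, and for $e=(u,p)$ when $a_x(e) = \open$. If $T_p(u,x)$, then $T_p(u,y)$, and the set in \eqref{eq-a} for $y$ contains that for $x$. If $a_x(e) = \absent$, there is nothing to prove.
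\end{proof}

\begin{lem}\label{lem-open}
If the summary is live, every state has an open index.
\end{lem}

\begin{proof}
If no index $(x,p)$ is open for $x$, then $T_p(x,x)$ holds for all $p$. Then $x,x,\dots$ is a just path of the summary.
\end{proof}

Suppose that every state has an open index. Let $o(x)$ be the least index open for $x$, and let $h(x) \in \Pi$ be its second component. If $e_0<\dots<e_m = o(x)$ are the indices up to $o(x)$, the \emph{record} of $x$ is the finite word
\[
w(x) = r(x)\; a_x(e_0) \cdots a_x(e_m).
\]
Its last letter is $\open$ and no other letter is. So no record is a proper prefix of another, and comparison at the first differing letter orders the records linearly. The length of $w(x)$ determines $o(x)$, and hence $h(x)$.

Records need not be elements of the domain, but their comparison is first-order. We have $w(y) < w(x)$ iff $y \lhd x$, where
\begin{equation}\label{eq-formula}
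\begin{split}
y \lhd x \;\equiv\; r(y) < r(x) \;\vee\; \Big( & r(y) = r(x) \wedge \exists e\, \big( a_y(e) < a_x(e) \\
& \wedge\; \forall e' < e\; ( a_y(e') = a_x(e') \neq \open ) \big) \Big).
\end{split}
\end{equation}
Indeed, the condition on $e'$ says that both records reach the index $e$ and agree before it.

\begin{lem}\label{lem-local}
Suppose that every state has an open index. If $T(x,y)$, then $w(y) \le w(x)$. If $T_{h(x)}(x,y)$, then $w(y) < w(x)$.
\end{lem}

\begin{proof}
Let $T(x,y)$. If the two records differ, they differ at a position that both have. By Lemma~\ref{lem-mono} the letter of $w(y)$ at the first such position is the smaller one.

Now let $o(x) = (u,p)$ and $T_p(x,y)$. From $T(u,x)$ we get $T_p(u,y)$, so $o(x)$ is not open for $y$. Hence $w(y) \neq w(x)$. As $T_p \subseteq T$, the first claim gives $w(y)<w(x)$.
\end{proof}

\subsection{Well-Foundedness}

The next lemma is the decisive step. Iteration occurs only in its proof, which is why the formula needs none.

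\begin{lem}\label{lem-wf}
If the summary is live, the records of states are well-ordered.
\end{lem}

\begin{proof}
Records exist by Lemma~\ref{lem-open}. Suppose that $w(x_0) > w(x_1) > \cdots$.

We first show by induction on $n$ that some word $v_n$ of length $n$ is a proper prefix of $w(x_j)$ for all sufficiently large $j$. This is clear for $n=0$. Given $v_n$, the letters that follow it in $w(x_j)$ form a non-increasing sequence for large $j$. The letters are well-ordered, so this sequence has a final value $c$. If $c = \open$, then $w(x_j) = v_n c$ for all large $j$, contradicting strict descent. So $c \neq \open$, and $v_{n+1} = v_n c$ is again a proper prefix.

It follows that $r(x_j)$ has a final value $r$, and that for every index $e$ the sequence $a_{x_j}(e)$ has a final value $a(e) \neq \open$. Here we use that every index has a finite position in the order. Put
\[
A = \{ u \in X \mid T(u,x_j) \text{ for all sufficiently large } j \}.
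\]
By \eqref{eq-r} we have $r \in A$. Let $u \in A$ and $p \in \Pi$. The value $a(u,p)$ is not $\open$, and it is not $\absent$ because $u \in A$. So it is a state, and \eqref{eq-a} gives
\[
T_p\big(u,a(u,p)\big) \qquad\text{and}\qquad a(u,p) \in A .
\]
Let $p_0,p_1,\dots$ list every constraint infinitely often, and put $z_0 = r$ and $z_{n+1} = a(z_n,p_n)$. Then $T_{p_n}(z_n,z_{n+1})$ holds for all $n$. This is a just path of the summary, a contradiction.
\end{proof}

For the exact summary in Example~\ref{exa-naive} the record of $x_i$ begins with $z_0\,x_i$, so the states $x_i$ now increase. Taking the lemmata together we obtain the main result.

\begin{thm}\label{thm-main}
Let $G$ be a fair graph over an enumerated domain, and let $(X,T,(T_p)_{p\in\Pi})$ be a live summary of $G$. Then $G$ has an ordinal j-variant that is first-order definable from $<$, $X$, $\Pi$, $T$ and the ternary relation $T_p(x,y)$. The defining formulae depend only on the arities of states and constraints.
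\end{thm}

\begin{proof}
Let $t(x)$ be the $<$-least state $y$ for which neither $y \lhd x$ nor $x \lhd y$ holds. Let $W$ be the range of $t$, ordered by $\lhd$, and let $h$ be as above. These are definable by \eqref{eq-r}--\eqref{eq-formula}. We have $t(y) = t(x)$ iff $w(y) = w(x)$, and $t(y) \lhd t(x)$ iff $w(y) < w(x)$. By Lemma~\ref{lem-wf} the order on $W$ is a well-order, and $t(x)$ determines $h(x)$. As $N \subseteq T$ and $J_p \subseteq T_p$, conditions (V1) and (V2) follow from Lemma~\ref{lem-local}.
\end{proof}

\subsection{Well-Ordered Extensions}

The case without fairness is a statement about orders.

\begin{cor}\label{cor-order}
There is one first-order formula in two binary relation symbols which, for every strict partial order $R$ on $\mathbb N$, defines in $(\mathbb N,<,R)$ a linear extension of $R$. The extension is a well-order whenever $R$ is well-founded. The same holds for orders on sets of tuples of a fixed length in any enumerated domain.
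\end{cor}

\begin{proof}
Read $R(x,y)$ as ``$y$ is below $x$''. Take $\Pi=\{*\}$ and $T_* = R$, and let $T$ be the reflexive closure of $R$. The only index open for $x$ is $(x,*)$, so distinct states have distinct records and $\lhd$ is a linear order. It extends $R$ by Lemma~\ref{lem-local}. If $R$ is well-founded, the summary is live and Lemma~\ref{lem-wf} applies.
\end{proof}

In this case the comparison of $x$ and $y$ inspects $R$ only on elements up to $\max(x,y)$, since $x$ bounds both minima in its own record. The formula can therefore be written with bounded quantifiers.

\subsection{Strong Fairness}

A family of \emph{strong fairness constraints} consists of sets $\En_p \subseteq X$ and relations $F_p \subseteq N$ for $p \in \Pi$. An infinite path is \emph{strongly fair} if, for every $p$, it has infinitely many $F_p$-steps or only finitely many positions in $\En_p$. We may assume a constraint $*$ with $\En_* = X$ and $F_* = N$.

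For a finite set $P \subseteq \Pi$ let $X_P$ be the set of states that lie in no $\En_p$ with $p \in P$, and let $N_P^*$ be reachability inside $X_P$. Put $Y = \{ (x,P) \mid P \text{ finite},\ x \in X_P \}$. An \emph{s-variant} consists of a well-order $(W,\prec)$ and functions $t \colon Y \to W$ and $h \colon Y \to \Pi$ such that:
\begin{enumerate}
\item[(S1)] for each $P$, the functions $t(\cdot,P)$ and $h(\cdot,P)$ form a j-variant of the fair graph induced by $(X,N,(F_p)_{p\in\Pi})$ on $X_P$;
\item[(S2)] if $p = h(x,P)$ and $x \notin \En_p$, then $t(x,P\cup\{p\}) \prec t(x,P)$.
\end{enumerate}
We say that the domain \emph{codes finite sets of constraints} if some definable set is in bijection with the finite subsets of $\Pi$ in such a way that membership is definable. This holds if $\Pi$ is finite. It also holds for constraints indexed by singletons in the domain of finite subsets of $\mathbb N$.

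\begin{thm}\label{thm-strong}
If an s-variant exists, there is no strongly fair path. Conversely, suppose that the domain is enumerated and codes finite sets of constraints, and that $X$, $N$, $\Pi$, $\En_p(x)$, $F_p(x,y)$ and $N^*_P(x,y)$ are definable, with $p$ and $P$ as arguments. If there is no strongly fair path, there is a definable s-variant.
\end{thm}

\begin{proof}
Take an s-variant and a strongly fair path. Suppose that the path eventually stays in $X_P$, as it does for $P = \emptyset$. By (S1) and Lemma~\ref{lem-stable}, the functions $t(\cdot,P)$ and $h(\cdot,P)$ have final values $\tau$ and $p$ on it, and there are only finitely many $F_p$-steps. By strong fairness the path eventually stays in $X_{P\cup\{p\}}$. By (S2) the final value of $t(\cdot,P\cup\{p\})$ is below $\tau$. Repeating the argument gives an infinite descent in $W$.

For the converse define a fair graph on $Y$ with two kinds of steps between elements of $Y$. \emph{Moves} lead from $(x,P)$ to $(y,P)$ where $N(x,y)$. \emph{Insertions of $p$} lead from $(x,P)$ to $(x,P\cup\{p\})$, where $p \in P$ is allowed. Let $J_p$ consist of the moves with $F_p(x,y)$ and the insertions of $p$.

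Consider a just path of this graph. There are no insertions of $*$, so the path has infinitely many moves. The other steps do not change the first component, so the moves form an infinite $N$-path. If $p$ is ever inserted, this path avoids $\En_p$ from then on. Otherwise it has infinitely many $F_p$-steps. It is thus strongly fair, contrary to the assumption.

Hence the exact summary of the graph is live by Lemma~\ref{lem-exact}. It is definable, because $(x,P) \in Y$ reaches $(y,Q) \in Y$ iff $P \subseteq Q$ and $N_P^*(x,y)$. For the direction from right to left, make all moves first and all insertions afterwards. Theorem~\ref{thm-main} gives a definable ordinal j-variant, and (S1) and (S2) are instances of (V1) and (V2).
\end{proof}

\section{Relative Completeness}\label{sec-complete}

\subsection{Completeness without Refinement}

\begin{thm}\label{thm-complete}
Let $M$ be a machine with a definable family of constraints $(J_p)_{p \in \Pi}$ over an enumerated domain $\mathcal D$, and let $\varphi$ and $\psi$ be state formulae. Let $\mathcal D^*$ be the expansion of $\mathcal D$ by the reachability relations of $M$ and of $M|\neg\psi$. If one of $\square(\varphi\to\lozenge\psi)$, $\square\lozenge\psi$, $\lozenge\psi$ and $\lozenge\square\psi$ holds on all just traces, then it follows by $\mathrm{PR}_j$, $\mathrm{R}_j$ or $\mathrm{P}_j$ from valid premises. The assertions and an ordinal j-variant are definable in $\mathcal D^*$, and no state variable is added to $M$.
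\end{thm}

\begin{proof}
Let $\iota$ define the states reachable from $I$. We distinguish three cases.

\textbf{Progress and existence.} Let $\chi$ define the states reachable in $M|\neg\psi$ from a state satisfying $\iota\wedge\varphi\wedge\neg\psi$. The first two premises of $\mathrm{PR}_j$ hold by construction. Every $\chi$-state ends a finite path from $I$ that contains a $\varphi$-state from which on $\psi$ fails. So a $\chi$-state without successor, or a just path of $M|\chi$, would complete a just trace that violates the condition. Hence $\Dlf(\chi)$ holds, and the exact summary of $M|\chi$ is live by Lemma~\ref{lem-exact}. As $\chi$ is closed under the steps of $M|\neg\psi$, this summary is definable in $\mathcal D^*$. Theorem~\ref{thm-main} gives the last premise.

\textbf{Reachability.} Use the same argument with $I$ in place of $\iota\wedge\varphi$.

\textbf{Persistence.} A reachable $\neg\psi$-state without successor, or a just path of $M^\psi|\iota$, would complete a just trace that violates $\lozenge\square\psi$. So the first premise of $\mathrm{P}_j$ holds, and the exact summary of $M^\psi|\iota$ is live. It is definable from the reachability relation of $M$, and Theorem~\ref{thm-main} applies.
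\end{proof}

If the two reachability relations are definable in $\mathcal D$, the whole proof stays in the original language.

\subsection{Elimination of Refinements}

We next determine what auxiliary variables \cite{abadilamport} can contribute. Let $G$ and $G' = (X',N',(J'_p)_{p\in\Pi})$ be definable fair graphs over the same domain with the same set $\Pi$. Let $\Gamma \subseteq X \times X'$ be a definable gluing relation such that every fibre $\Gamma(x) = \{x' \mid \Gamma(x,x')\}$ is non-empty.

For a step $(x,y)$ of $G$ and a constraint $p$, a \emph{$p$-lift} is a finite path of $G'$ from a state in $\Gamma(x)$ to a state in $\Gamma(y)$ which contains a $J'_p$-step in case $J_p(x,y)$ holds. A lift may have any length, so new events are allowed.
\begin{itemize}
\item $G'$ is a \emph{history refinement} of $G$ if for every step $(x,y)$, every $p$ and every $x' \in \Gamma(x)$ some $p$-lift starts in $x'$.
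\item $G'$ is a \emph{finite prophecy refinement} of $G$ if all fibres are finite and, for every step $(x,y)$, every $p$ and every $y' \in \Gamma(y)$, some $p$-lift ends in $y'$.
\end{itemize}
These are the usual stepwise reasons why a refinement loses no behaviour. We do not need that it adds none.

\begin{lem}\label{lem-elim}
Let $G'$ be a history or finite prophecy refinement of $G$. If $G'$ has a definable ordinal j-variant, so does $G$.
\end{lem}

\begin{proof}
Let $(t',h')$ be the j-variant of $G'$. Let $t(x)$ be the least value of $t'$ on $\Gamma(x)$ in the history case, and the greatest in the prophecy case. Let $h(x)$ be the value of $h'$ that this value of $t'$ determines. Both functions are definable.

Take a step $(x,y)$ and put $p = h(x)$. In the history case choose a $p$-lift that starts in a state where the minimum $t(x)$ is attained. In the prophecy case choose one that ends in a state where the maximum $t(y)$ is attained. If it leads from $x'$ to $y'$, then in both cases
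\[
t(x) \succeq t'(x') \succeq t'(y') \succeq t(y).
\]
This gives (V1). If $t(y) = t(x)$, then $t'$ has the constant value $t(x)$ on the lift, so $h'$ has the constant value $p$. By (V2) for $G'$ the lift contains no $J'_p$-step, and so $J_p(x,y)$ fails. This gives (V2).
\end{proof}

The minimum and the maximum require a linear order. Theorem~\ref{thm-main} supplies it.

\begin{thm}\label{thm-equiv}
For a definable fair graph $G$ over an enumerated domain the following are equivalent.
\begin{enumerate}
\item $G$ has a definable live summary.
\item $G$ has a definable ordinal j-variant.
\item $G$ has a definable j-variant, with values in any definable well-founded partial order.
\item Some fair graph obtained from $G$ by finitely many history and finite prophecy refinements over the same domain has a definable j-variant.
\end{enumerate}
Without fairness they are also equivalent to the existence of a definable, inductive, disjunctively well-founded transition invariant.
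\end{thm}

\begin{proof}
Theorem~\ref{thm-main} gives (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3)$\Rightarrow$(4) are trivial.

For (3)$\Rightarrow$(1), let $T(x,y)$ be the right-hand side of (V1), and put
\[
T_p(x,y) \;\equiv\; T(x,y) \wedge \big( t(y) \prec t(x) \vee h(x) \neq p \big).
\]
The relation $T$ is reflexive and transitive, and (V1) and (V2) give $N \subseteq T$ and $J_p \subseteq T_p$. Consider a $T$-step and a $T_p$-step in succession, in either order. If $t$ decreases in one of them, the composite is a $T_p$-step. Otherwise $t$ and $h$ are constant on the three states and the value of $h$ is not $p$, with the same conclusion. So we have a summary. It has $(t,h)$ as a j-variant and is live by Lemma~\ref{lem-stable}.

For (4)$\Rightarrow$(2), apply (3)$\Rightarrow$(1)$\Rightarrow$(2) to the last graph of the chain, and then Lemma~\ref{lem-elim} to each refinement in turn.

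Without fairness, a transition invariant gives (1) by Example~\ref{exa-pr}. Conversely, under (2) the relation $t(y) \prec t(x)$ is an inductive well-founded transition invariant.
\end{proof}

Refinements of these two kinds can therefore create variants only by enlarging the domain, for instance by introducing lists of states as a new type.

\subsection{Automatic Domains}

Event-B accepts natural numbers and finite sets as variants. Over automatic domains the well-order of Theorem~\ref{thm-main} splits into finitely many components of these kinds.

\begin{lem}\label{lem-cantor}
Let $(W,\prec)$ be a definable well-order of type at most $\omega^k$. There are definable families of finite sets $C_{k-1}(v),\dots,C_0(v)$, for $v \in W$, with the following property. If $v' \prec v$, then for some $i$ we have $C_i(v') \subsetneq C_i(v)$, and $C_l(v') = C_l(v)$ for all $l>i$.
\end{lem}

\begin{proof}
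Identify $W$ with its order type. Let $L_0 = W$, and let $L_{i+1}$ consist of the elements of $L_i$ without an immediate predecessor in $L_i$. Then $L_i$ is definable and consists of the elements of the form $\omega^i\beta$. Put
\[
C_i(v) = \{ z \in L_i \setminus L_{i+1} \mid z \preceq v \;\wedge\; \neg\exists z' \in L_{i+1}\; (z \prec z' \preceq v) \}.
\]
Write $v = \omega^{k-1}c_{k-1} + \dots + c_0$ with natural coefficients. Then $C_i(v)$ consists of the ordinals
\[
\omega^{k-1}c_{k-1} + \dots + \omega^{i+1}c_{i+1} + \omega^i c \qquad (1 \le c \le c_i).
\]
For $v' \prec v$ take the largest $i$ at which the coefficients differ.
\end{proof}

\begin{thm}\label{thm-automatic}
Let the domain be automatic and enumerated. Given formulae for a fair graph $G$ and a summary of $G$, it is decidable whether the summary is live. If it is, one can compute a number $k$, a definable function $h$ and definable finite sets $V_1(x),\dots,V_k(x)$ such that $(V_1,\dots,V_k)$ and $h$ form a j-variant of $G$ for the lexicographic product of proper inclusion. The tuple of cardinalities, together with $h$, is a j-variant with values in $\mathbb N^k$, ordered lexicographically.
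\end{thm}

\begin{proof}
The summary is live iff every state has an open index and the linear order $(W,\lhd)$ from the proof of Theorem~\ref{thm-main} is a well-order. One direction is given by Lemmata~\ref{lem-open} and~\ref{lem-wf}. For the other, Lemma~\ref{lem-local} shows that $(t,h)$ is a j-variant of the summary itself, so Lemma~\ref{lem-stable} applies. The first condition is decidable by (A1), and the second by (A1) and (A3).

If the summary is live, $W$ has type at most $\omega^k$ for some $k \ge 1$ by (A2). Such a $k$ is found by testing whether the set $L_k$ of Lemma~\ref{lem-cantor} has at most one element. Put $V_i(x) = C_{k-i}(t(x))$.
\end{proof}

For a variant of this form the conditions (V1) and (V2) are first-order. So is the finiteness of the sets, which means boundedness in $<$. All proof obligations, including the side condition, are thus decidable.

\begin{cor}\label{cor-automatic}
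\begin{enumerate}
\item Every automatic well-founded partial order has an automatic well-ordered linear extension, which can be computed from it.
\item For flat translation machines over linear arithmetic, and for pushdown machines over the automatic relations on words, the four conditions of Theorem~\ref{thm-complete} are decidable under every definable family $(J_p)_{p\in\Pi}$. For each valid condition one can compute a derivation with a variant as in Theorem~\ref{thm-automatic}.
\end{enumerate}
\end{cor}

\begin{proof}
For (1), apply Corollary~\ref{cor-order} in the domain of words, and use (A1). For (2), Example~\ref{exa-classes} shows that the assertions and the exact summary in the proof of Theorem~\ref{thm-complete} are effectively definable in the domain. By that proof and Lemma~\ref{lem-sound}, the condition holds iff the deadlock premise is valid and this summary is live. Now use (A1) and Theorem~\ref{thm-automatic}.
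\end{proof}

\subsection{Limits}

A definable live summary need not exist. There are automatic well-founded relations, not transitive, whose height exceeds $\omega^\omega$ \cite{km}. By (A2) the corresponding terminating machines have no automatic ordinal variant, so all four conditions of Theorem~\ref{thm-equiv} fail for them.

Nor can the enumeration be omitted. Let $\mathcal T$ be the domain of finite subsets of $\{0,1\}^*$, with inclusion and the two successor relations on singletons. Its first-order logic is the weak monadic second-order logic of the binary tree. It is decidable, and its definable relations are recognised by deterministic bottom-up automata on finite trees \cite{thatcherwright}.

\begin{prop}\label{prop-tree}
Over $\mathcal T$, consider the machine without fairness that replaces a finite set by any proper subset. Its exact summary is definable and live, but it has no definable ordinal j-variant.
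\end{prop}

\begin{proof}
The first claim is clear. Suppose that $t$ is a definable function into a definable well-order such that $s \subsetneq s'$ implies $t(s) \prec t(s')$. Take a deterministic bottom-up automaton for the relation $t(s_1) = t(s_2)$. It reads the prefix closure of $s_1 \cup s_2$, labelled by membership in the two sets. In an infinite increasing chain of non-empty finite sets we find $F \subsetneq F'$ such that $(F,\emptyset)$ and $(F',\emptyset)$ lead to the same state.

Let $u$ and $v$ be words neither of which is a prefix of the other, and write $uF = \{uf \mid f \in F\}$. The inputs $(uF,vF)$ and $(uF',vF)$ differ only in their subtrees at $u$, which are the inputs $(F,\emptyset)$ and $(F',\emptyset)$. So $t(uF) = t(vF)$ would imply $t(uF') = t(vF) = t(uF)$, although $uF \subsetneq uF'$. Hence $t(uF) \neq t(vF)$.

Let $U \subseteq \{0,1\}^*$ be any non-empty set. Among its prefix-minimal elements exactly one element $u$ minimises $t(uF)$. As $F$ is fixed and finiteness is expressible in monadic second-order logic on the tree, this element is defined from $U$ by a monadic second-order formula. But no such formula selects an element from every non-empty subset of the binary tree, by the theorem of Gurevich and Shelah \cite{gurevichshelah}; see also \cite{carayolloeding}.
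\end{proof}

This machine has a finite-set variant, namely its state. What fails is the passage to a definable well-order, that is, the implication (3)$\Rightarrow$(2) of Theorem~\ref{thm-equiv}.

\section{Discussion and Conclusions}\label{sec-discussion}

The rules of Section~\ref{sec-rules} are not new in substance. They combine the Event-B rules of Hoang and Abrial \cite{hoang} with the helpful directions of Lehmann, Pnueli and Stavi \cite{lps} and of Grumberg, Francez, Makowsky and de Roever \cite{gfmr}. Recording the constraints that remain disabled is a standard treatment of strong fairness, and s-variants are close to the Rabin measures of Klarlund and Kozen \cite{klarlundkozen}. Our contribution is the first-order definability of these objects from a summary, where \cite{aptplotkin,srg,mannapnueli} use fixed points and \cite{foiks,trebl} use additional state.

The relation between Ramsey-based and lexicographic termination proofs has been studied from the practical side \cite{csz}. Explicit ranking functions are known for particular constraint formats, such as size-change graphs \cite{benamramlee} and monotonicity constraints; see the survey \cite{survey}. Lotan, Elad, Padon and Shoham \cite{lotan} verify first-order temporal properties with rankings that are given implicitly by a comparison formula and built from a collection of constructors. Formula \eqref{eq-formula} is implicit in a similar sense, but it is obtained uniformly from any summary. Theorem~\ref{thm-equiv} shows that inductive transition invariants and ordinal variants prove termination of the same machines over every enumerated domain. It does not say that a variant lies in a restricted template, such as a tuple of affine functions.

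On the side of order theory, Kierstead and Rosenstein showed that a computable well-founded partial order has a computable well-ordered extension; see \cite{rosenstein}. This also follows from the bounded form of Corollary~\ref{cor-order}. Ramakrishnan and Steinhorn \cite{rs} construct definable linear extensions in several classes of ordered structures, without the requirement of well-foundedness. The limit argument in Lemma~\ref{lem-wf} is the one familiar from the Kleene--Brouwer order. The new ingredient is the choice of words. A record is a table indexed by states and constraints rather than a path, so each of its letters is definable without reference to the preceding ones.

In the terms of \cite{trebl}, a machine over an enumerated domain is sufficiently refined for a variant premise precisely when the fair graph in that premise has a definable live summary. Two questions remain open. First, Lemma~\ref{lem-wf} uses that every index has a finite position, and we do not know whether a definable well-order of arbitrary countable type can replace the enumeration. Second, we have not tried to minimise the order type of the variant, and we do not know how to compute the least possible number of components in Theorem~\ref{thm-automatic}.

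\end{document}
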